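# The Query Complexity of Explanations by Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consensus-based explanations are guaranteed to be correct, but they tend to be long. We determine how far querying the model can shorten them. Suppose that a black-box classifier has $m$ features with $q$ values each, and that the given instance has an explanation omitting $d$ features. We prove that the worst-case number of queries needed for a consensus-based explanation omitting $k\le d$ features is

$$B=\sum_{j=1}^{k}\binom kj(q-1)^j\binom mj\Big/\binom dj,$$

up to a factor polylogarithmic in $B$. For $k\le\sqrt d$, this gives $B=\Theta((1+(q-1)m/d)^k)$. The lower bound is unconditional and covers adaptive randomized sampling, while an efficient non-adaptive sampler attains the upper bound. We also obtain bounds that match up to polynomial factors for unequal domains and for circuits of a given size. Finally, we find the optimal exponent when constant precision under the uniform distribution suffices, for fixed $q$ and $d/m$ and growing $k=o(m)$.

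## 1 Introduction

An abductive explanation is a set of feature values that forces a prediction. When the model is a black box, explanations must be inferred from a sample of its behavior, and a further query may refute them. Mencía et al. (2026) showed that the explanations immune to this risk are exactly those derivable from the sample by consensus. They also gave polynomial-time algorithms for computing them.

The drawback is length. With domains of size $q$, omitting $k$ features requires $q^k$ specific points to be in the sample. Mencía et al. ask for active sampling strategies that shorten explanations with few queries, and suggest probabilistic relaxations as another remedy.

A sampler must discover which features can be omitted, and a wrong guess may be exposed by only one of its $q^k$ points. Consider many Boolean features, an unknown half of which can be omitted together. Testing random sets of $k$ features takes about $2^k$ attempts of $2^k$ queries each. The lower bounds available from earlier work (see Section 3) are about $2^k$.

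This paper shows that the answer is about $3^k$, and gives the corresponding formula for all $m,q,d,k$. It then measures what is gained if the model is known to be small, or if the explanation may have exceptions. Table 1 illustrates the results.

| Setting | Queries |
|---|---|
| Testing random sets of $k$ features exhaustively | $4^k$ |
| Optimum for arbitrary classifiers (Theorem 2) | $3^k$ |
| Optimum for polynomial-size circuits (Theorem 3) | $2^k$ |
| Optimum for any fixed precision in $(0,1)$ (Theorem 4) | $2^{k/2}$ |

Table 1: Cost of omitting $k$ Boolean features when $d=m/2$, $k\le\sqrt d$ and $\log m=o(k)$, up to factors $2^{o(k)}$.

Sections 2 and 3 give the definitions and review earlier work. Section 4 treats arbitrary domains, and Section 5 derives the formula for $B$ and the non-adaptive sampler. Section 6 considers small models, Section 7 considers imperfect precision, and Section 8 concludes.

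## 2 Preliminaries

**Basic definitions.** Features $\mathcal F=\{1,\dots,m\}$ have finite domains of size at least two, whose product is $\mathbb F$. A classifier $\kappa$ is a non-constant map from $\mathbb F$ to classes. We fix an instance $I=(\mathbf v,c)$ and a class $c'\ne c$, and consider only classifiers with $\kappa(\mathbf v)=c$. A *$k$-set* is a set of $k$ features.

Let $\mathsf{diff}(\mathbf x)=\{i\mid x_i\ne v_i\}$. Its size $|\mathbf x|$ is the *distance* of $\mathbf x$. For $K\subseteq\mathcal F$, let

$$C(K)=\{\mathbf x\in\mathbb F\setminus\{\mathbf v\}\mid \mathsf{diff}(\mathbf x)\subseteq K\}.$$

We call $K$ *free* if all points of $C(K)$ have class $c$. Equivalently, $\mathcal F\setminus K$ is a weak abductive explanation (WAXp) for $I$. Subsets of free sets are free.

**Consensus-based explanations.** We need one fact about consensus-based WAXps (cbWAXps). Given a sample containing $I$, the set $\mathcal F\setminus K$ is a cbWAXp for $I$ if and only if every point of $C(K)$ occurs in the sample with class $c$ (Mencía et al. 2026, Lemma 1 and Proposition 8). We then say that the sample *certifies* $K$.

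**Samplers.** A *sampler* knows $\mathbb F$ and $I$, and builds a sample by querying $\kappa$. It may be randomized and adaptive, and its running time is unrestricted. It is *oblivious* if its queries do not depend on the answers.

Let $k\ge1$, and let $\mathcal P$ be a non-empty family of proper subsets of $\mathcal F$, each of size at least $k$. We define $R(\mathcal P,k)$ as the least $n$ such that some sampler with at most $n$ queries certifies a $k$-set, with probability at least $1/2$, for every classifier with a free set in $\mathcal P$. This promise affects only the chance of success, since a certified set is always free.

**Uniform domains.** From Section 5 on, all domains have size $q$, and $\mathcal P$ consists of all $d$-sets, where $1\le k\le d<m$. We then write $R(d,k)$, and define

$$N_j=\binom kj(q-1)^j,\qquad \pi_j=\binom dj\Big/\binom mj,\qquad B=\sum_{j=1}^k\frac{N_j}{\pi_j}.$$

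For a $k$-set $K$, exactly $N_j$ points of $C(K)$ have distance $j$. A given point at distance $j$ lies in $C(P)$ with probability $\pi_j$ when $P$ is a uniformly random $d$-set.

Since $\pi_j=\prod_{i=0}^{j-1}\frac{d-i}{m-i}$, the sequence $\pi_j$ is non-increasing, and

$$((d-k)/m)^j\le\pi_j\le(d/m)^j\qquad(j\le k).\tag{1}$$

If $k^2\le d$, then also $\pi_j\ge(d/m)^j\prod_{i<j}(1-i/d)\ge(d/m)^j/2$. With $b=1+(q-1)m/d>2$, the binomial theorem gives

$$B\ge b^k-1,\qquad\text{and}\qquad B\le2b^k\ \text{ if }k^2\le d.\tag{2}$$

**Example 1.** *For $k=1$ we have $B=(q-1)m/d$: testing a feature takes $q-1$ queries, and a fraction $d/m$ of the features is promised to pass. For $k=d$ we have $B=\sum_{j=1}^d\binom mj(q-1)^j$, the number of points other than $\mathbf v$ within distance $d$.*

## 3 Related Work

Rigorous sample-based explanations have mostly been studied with the sample given as input (Cooper and Amgoud 2023; Amgoud, Cooper, and Debbaoui 2024; Marques-Silva, Lefebre-Lobaina, and Martinez 2025). The closest work is (Mencía et al. 2026). Its Theorem 5 tests whether a single feature can be omitted using an oracle, and its characterization of cbWAXps implies $R(d,k)\ge q^k-1$.

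In query complexity, WAXps are called certificates. If *every* input of a Boolean function has a certificate of size at most $a$, one can be found with $O(2^aa\log m)$ queries (Blanc et al. 2022). Our promise concerns only the given instance. Gupta and Manoj (2022) prove that finding a smallest certificate, of size $a$, takes $\frac12\binom ma$ queries even for monotone functions. Esmer et al. (2022; 2024) determine the cost of approximation when an oracle decides directly whether a set is a solution. In our notation, these bounds correspond to $1/\pi_k$, which is at most the last term of $B$. Explanations of imperfect precision were studied by Ribeiro, Singh, and Guestrin (2018) and, with guarantees for most instances, by Blanc, Lange, and Tan (2021).

We use several known techniques. Comparing runs with and without a planted set is standard, e.g., (Rácz and Schiffer 2019). Describing a solution by the times of a few queries follows Feige et al. (2020). Optimizing the size of a random subset is in the spirit of monotone local search (Fomin et al. 2019). Section 6 uses halving (Littlestone 1988), and limited independence analyzed by inclusion-exclusion (Joffe 1974; Even et al. 1998). To our knowledge, the weights introduced in Section 4 and the resulting bounds for explanations are new.

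## 4 The Cost of Certifying a Set

This section allows arbitrary domains and any family $\mathcal P$ as above. For a distribution $\mu$ on $\mathcal P$, write $\mu[Z]=\Pr_{P\sim\mu}[Z\subseteq P]$ and $\mu[\mathbf x]=\mu[\mathsf{diff}(\mathbf x)]$. With $1/0=\infty$, define

$$w_\mu(K)=\sum_{\mathbf x\in C(K)}\frac1{\mu[\mathbf x]},\qquad W(\mu)=\min_{|K|=k}w_\mu(K),\qquad W^*=\sup_\mu W(\mu).$$

Taking $K$ inside a most likely member of $\mathcal P$ shows that $W(\mu)\le|\mathcal P||\mathbb F|$. Clearly $W(\mu)\ge1$.

### 4.1 A Lower Bound

We hide a free set among random counterexamples. Their density is chosen so that every query has only a small chance of detecting that set.

**Lemma 1.** *For every $\mu$ and $\lambda>0$, there is a distribution on classifiers with a free set in $\mathcal P$ on which any sampler with $n$ queries certifies a $k$-set with probability at most*

$$n\lambda+n^ke^{-\lambda W(\mu)}.$$

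*Proof.* Mark each $\mathbf x\ne\mathbf v$ independently with probability $1-e^{-\lambda/\mu[\mathbf x]}$, which is 1 if $\mu[\mathbf x]=0$. Independently, draw $P\sim\mu$. Let $\kappa_0$ give class $c'$ to the marked points, and let $\kappa_P$ give class $c'$ to the marked points outside $C(P)$. Both give class $c$ elsewhere. Then $P$ is free for $\kappa_P$. Also, $\kappa_P$ is non-constant, because points at distance $m$ receive $c'$.

We show that $\kappa_P$ has the required distribution. Fix the sampler's random choices. We may assume that it never queries $\mathbf v$ or repeats a query. Let $\mathbf x_1,\mathbf x_2,\dots$ be its queries when run on $\kappa_0$.

The runs on $\kappa_0$ and $\kappa_P$ coincide unless some $\mathbf x_t$ is marked and lies in $C(P)$. Given the earlier answers, $\mathbf x_t$ is determined, its mark is still unread, and $P$ is independent of all marks. So this happens at time $t$ with conditional probability

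$$(1-e^{-\lambda/\mu[\mathbf x_t]})\,\mu[\mathbf x_t]\le\lambda.$$

Hence the runs differ with probability at most $n\lambda$.

It remains to bound the probability of success on $\kappa_0$. Fix $J\subseteq\{1,\dots,n\}$ with $1\le|J|\le k$. There are at most $n^k$ such sets. Call a query time $t$ *$J$-active* if

$$\mathsf{diff}(\mathbf x_t)\subseteq\bigcup_{u\in J,\ u\le t}\mathsf{diff}(\mathbf x_u).$$

Let $M_J$ be the product, over the $J$-active times, of a factor equal to 0 if $\mathbf x_t$ is marked and to $e^{\lambda/\mu[\mathbf x_t]}$ otherwise. Whether $t$ is active is determined before its mark is read, and each factor has conditional expectation at most 1. Thus $\mathbb E[M_J]\le1$.

Suppose that the run certifies a $k$-set $K$. For each $i\in K$, take the first time $t$ with $\mathbf x_t\in C(K)$ and $i\in\mathsf{diff}(\mathbf x_t)$. Let $J$ consist of these times. The $J$-active queries are then exactly the points of $C(K)$, and none is marked. Therefore $M_J=e^{\lambda w_\mu(K)}\ge e^{\lambda W(\mu)}$. By Markov's inequality and a union bound, the probability that some $M_J$ is this large is at most $n^ke^{-\lambda W(\mu)}$. □

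**Proposition 1.** *$R(\mathcal P,k)\ge W^*/(4(k\ln W^*+2))$.*

*Proof.* Fix $\mu$, and put $W=W(\mu)$ and $\lambda=(k\ln W+2)/W$. If $n\le1/(4\lambda)$, then $n\le W$, and Lemma 1 bounds the success probability by $1/4+e^{-2}<1/2$. So $R(\mathcal P,k)>W/(4(k\ln W+2))$. Now let $W(\mu)$ tend to $W^*$. □

### 4.2 A Matching Sampler

The same weights tell a sampler which set to test, and in what order to query its points.

**Proposition 2.** *If some member of $\mathcal P$ is free, a deterministic sampler certifies a $k$-set with at most $W^*(1+\ln|\mathcal P|)$ queries.*

*Proof.* Maintain a family $\mathcal V$ of candidates, initially $\mathcal P$. In each round, let $\mu$ be uniform on $\mathcal V$, and choose a $k$-set $K$ with $w_\mu(K)\le W^*$. *Scan* $K$ by querying the points of $C(K)$ in non-decreasing order of $\mu[\mathbf x]$, stopping at the first point $\mathbf z$ whose class is not $c$.

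If there is no such point, $K$ is certified, and this last round costs $|C(K)|\le W^*$. Otherwise, every point $\mathbf x$ queried in the round satisfies $1\le\mu[\mathbf z]/\mu[\mathbf x]$. The round thus costs at most $\mu[\mathbf z]W^*$.

After such a round, delete from $\mathcal V$ all sets containing $\mathsf{diff}(\mathbf z)$. This removes a fraction $\mu[\mathbf z]$ of $\mathcal V$, and never removes a free set. Consequently $\prod(1-\mu[\mathbf z])\ge1/|\mathcal P|$, where each round contributes a factor with its own $\mu$ and $\mathbf z$. It follows that

$$\sum\mu[\mathbf z]\le\ln|\mathcal P|.\tag{3}$$

Adding the costs of the rounds proves the bound. □

The two propositions determine the query complexity up to a factor polynomial in $\log|\mathbb F|$:

**Theorem 1.** *For arbitrary finite domains,*

$$\frac{W^*}{4(k\ln W^*+2)}\le R(\mathcal P,k)\le W^*(1+\ln|\mathcal P|).$$

## 5 Optimal Sampling over Uniform Domains

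We now evaluate $W^*$ and give an efficient oblivious sampler.

### 5.1 Evaluating the Weights

**Lemma 2.** *Let $\mu$ be any distribution on $d$-sets. Draw $P\sim\mu$, and then a uniformly random $k$-subset $K$ of $P$. For $1\le j\le k$,*

$$\mathbb E\sum_{\mathbf x\in C(K),\ |\mathbf x|=j}\frac1{\mu[\mathbf x]}\le\frac{N_j}{\pi_j}.$$

*Proof.* A point $\mathbf x$ at distance $j$ lies in $C(K)$ with probability $\mu[\mathbf x]\binom kj/\binom dj$. It therefore contributes at most $\binom kj/\binom dj$ to the expectation. There are $\binom mj(q-1)^j$ such points. □

**Proposition 3.** *$W^*=B$.*

*Proof.* Summing Lemma 2 over $j$ gives $W(\mu)\le B$ for every $\mu$. For uniform $\mu$ we have $\mu[\mathbf x]=\pi_{|\mathbf x|}$, so every $k$-set has weight $B$. □

### 5.2 An Oblivious Sampler

For $k\le s\le m$, an *$s$-round* picks a uniformly random $s$-set $S$ and queries all points of $C(S)$ at distance at most $k$. The $k$-subsets of $S$ thereby share their queries. If $P$ is a free $d$-set, the round certifies a $k$-set whenever $|S\cap P|\ge k$. Its cost and the probability of this event are

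$$T_s=\sum_{j=1}^k\binom sj(q-1)^j,\qquad h_s=\Pr[\,|S\cap P|\ge k\,].$$

The certified sets can be found in order of size. A non-empty $Z\subseteq S$ with $|Z|\le k$ is certified exactly when all points with $\mathsf{diff}(\mathbf x)=Z$ have class $c$ and $Z\setminus\{i\}$ is certified for each $i\in Z$. This takes time polynomial in $m$ and $\log q$ per query.

**Example 2.** *Let $q=2$ and $d=m/2$, with $m$ much larger than $k^2$. For $s=k$, the ratio $T_s/h_s$ is about $4^k$. For $s=4k/3$, it is $O(4^s/\binom sk)=O(\sqrt k\,3^k)$.*

A suitable $s$ exists for all values of the parameters:

**Lemma 3.** *Some $s\in\{k,\dots,m\}$ satisfies $T_s/h_s\le7k^{3/2}B$.*

*Proof.* Comparing consecutive terms shows that a largest term of $T_s$ has index

$$j_s=\min\{k,\lfloor(s+1)(q-1)/q\rfloor\}\ge1.$$

Note that $j_{s+1}-j_s\in\{0,1\}$. Define

$$g(s)=j_s+\left\lfloor(s-j_s+1)\,\frac{d-j_s+1}{m-j_s+2}\right\rfloor.$$

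The fraction lies strictly between 0 and 1, so $g(k)\le k$ and $g(m)=d\ge k$. Moreover, $g(s+1)\le g(s)+1$. Indeed, if $j_{s+1}=j_s$, the argument of the floor grows by less than 1. If $j_{s+1}=j_s+1$, its first factor is unchanged and the fraction decreases. Hence $g(s)=k$ for some $s$. Fix this $s$, and put $j=j_s$.

Let $Y$ count the good items among $s-j$ items drawn without replacement from $m-j$ items, of which $d-j$ are good. By the standard formula for the mode of a hypergeometric distribution, $g(s)-j=k-j$ is a mode of $Y$. Also,

$$\operatorname{Var}Y\le\mathbb EY=\frac{(s-j)(d-j)}{m-j}\le\frac{(s-j+1)(d-j+1)}{m-j+2}<k-j+1\le k.$$

By Chebyshev's inequality, $|Y-\mathbb EY|<2\sqrt k$ with probability at least $3/4$. This range contains at most $5\sqrt k$ integers, so $\Pr[Y=k-j]\ge1/(7\sqrt k)$.

Now let $Z$ be a uniformly random $j$-subset of $S$. Computing the probability that $|S\cap P|=k$ and $Z\subseteq P$ in two ways gives

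$$\Pr[\,|S\cap P|=k\,]\cdot\binom kj\Big/\binom sj=\pi_j\Pr[Y=k-j].$$

Thus $h_s\ge\pi_j\binom sj/\big(7\sqrt k\binom kj\big)$. Since $T_s\le k\binom sj(q-1)^j$, we obtain $T_s/h_s\le7k^{3/2}N_j/\pi_j\le7k^{3/2}B$. □

Running $\lceil1/h_s\rceil\le2/h_s$ independent rounds succeeds with probability at least $1-1/e$. With Propositions 1 and 3, this proves the main result:

**Theorem 2.** *For all $q\ge2$ and $1\le k\le d<m$,*

$$\frac{B}{4(k\ln B+2)}\le R(d,k)\le14k^{3/2}B.$$

*The upper bound is attained by an oblivious sampler that uses polynomial time per query.*

By (2), $k\le\log_2(B+1)$, so the two bounds differ by a factor polylogarithmic in $B$.

The lower bound also constrains methods that do not use consensus. An algorithm that merely outputs a free $k$-set, with probability at least $1/2$, can certify it with $q^k-1$ further queries. It therefore needs more than $R(d,k)-q^k$ queries. For fixed $q$ and $d/m$, the subtracted term is negligible as $k$ grows, because $b>q$.

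### 5.3 Sampling with a Given Budget

Counting alone would allow $n$ queries to certify about $\log_qn$ features. The worst-case base of the logarithm is in fact $b$.

**Corollary 1.** *Let $n\ge4$ and $(\log_bn)^2\le d$. The largest $k$ with $R(d,k)\le n$, taken to be 0 if there is none, equals $\log_bn\pm O(\log\log n)$.*

*Proof.* Let $k=\lfloor\log_b(n/(28(\log_2n)^{3/2}))\rfloor$. If $k\ge1$, then (2) and Theorem 2 give $R(d,k)\le n$. Otherwise the lower estimate is trivial. Conversely, $R(d,k)\le n$ implies $2^k-1\le n$ and $B\le4n(k\ln B+2)$. Hence $b^k\le B+1=O(n\log^2n)$. □

The sampler need not know $d$ or $k$:

**Proposition 4.** *For every $n\ge2$, one oblivious sampler with $O(n\log^2n)$ queries has the following property for all $d,k$ with $14k^{3/2}B\le n$. If there is a free $d$-set, it certifies a $k$-set with probability at least $1/2$.*

*Proof.* For each $1\le k\le\log_2n$ and $0\le i\le\log_2n$, take the largest $s'\in\{k,\dots,m\}$ with $T_{s'}\le2^i$, if there is one, and run $\lceil n/2^i\rceil$ independent $s'$-rounds. Each pair $(k,i)$ costs at most $2n$ queries.

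For $d,k$ as stated, we have $k\le\log_2n$. Take $s$ from Lemma 3, so that $T_s/h_s\le n/2$, and take $i$ with $T_s\le2^i<2T_s$. Then $2^i\le n$ and $s'\ge s$, so $h_{s'}\ge h_s$. The number of these rounds is at least $n/(2T_s)\ge1/h_s$. □

## 6 Classifiers of Bounded Size

The classifiers of Lemma 1 may need very long descriptions. We now ask how much it helps to know that the model is small. For oblivious samplers it hardly helps:

**Proposition 5.** *An oblivious sampler needs at least $B/2$ queries to succeed with probability $1/2$, even if class $c$ is defined by one conjunction of $m-d$ literals.*

*Proof.* Choose a $d$-set $P$ uniformly, and give class $c$ exactly to $C(P)\cup\{\mathbf v\}$. Let $X$ be the sum of $1/\pi_{|\mathbf x|}$ over the queried points in $C(P)$. With $n$ oblivious queries, $\mathbb EX\le n$. Success implies $X\ge B$, and so has probability at most $n/B$. □

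Adaptive samplers can do better. For an integer $\ell\ge1$, define

$$B_\ell=\frac1{\pi_k}+\sum_{j=1}^kN_j\min\{\ell,1/\pi_j\}.$$

### 6.1 Exploiting a Short Description

**Proposition 6.** *Suppose that $\kappa$ has a free $d$-set and belongs to a known family of at most $2^\ell$ classifiers. Then a deterministic sampler certifies a $k$-set with at most $(m+2)B_\ell$ queries.*

*Proof.* If $\ell>1/\pi_k$, then $B\le B_\ell$, and Propositions 2 and 3 apply. Assume therefore that $\ell\le1/\pi_k\le B_\ell$.

Maintain $\mathcal V$ and $\mu$ as in Proposition 2, together with the family $\mathcal G$ of classifiers consistent with the answers. Call a point *suspect* if at least half of $\mathcal G$ gives it a class other than $c$. In each round, choose a $k$-set $K$ with

$$\frac1{\mu[K]}+\sum_{\mathbf x\in C(K)}\min\{\ell,1/\mu[\mathbf x]\}\le B_\ell.\tag{4}$$

Such a set exists because the random $K$ of Lemma 2 satisfies (4) in expectation. The case $j=k$ of that lemma gives $\mathbb E[1/\mu[K]]\le1/\pi_k$. The expected contribution of distance $j$ is at most both $N_j\ell$ and $N_j/\pi_j$.

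If $C(K)$ contains a suspect point $\mathbf z$, query only $\mathbf z$. Otherwise, scan $K$. A completed scan certifies $K$ and costs at most $B_\ell$. Every other round is of one of three kinds.

- A suspect point has class $c$. Then $\mathcal G$ shrinks by at least half, at cost $1\le B_\ell/\ell$.
- A suspect point $\mathbf z$ has another class. Then $\mathcal V$ loses a fraction $\mu[\mathbf z]\ge\mu[K]\ge1/B_\ell$, at cost $1\le\mu[\mathbf z]B_\ell$.
- The scan stops at $\mathbf z$. As $\mathbf z$ was not suspect, $\mathcal G$ shrinks by at least half, and $\mathcal V$ loses a fraction $\mu[\mathbf z]$. Each queried point contributes at least $\min\{\ell,1/\mu[\mathbf z]\}$ to (4), so the cost is at most $B_\ell/\ell+\mu[\mathbf z]B_\ell$.

The family $\mathcal G$ can be halved at most $\ell$ times. By (3), the fractions lost by $\mathcal V$ sum to at most $m$. These rounds thus cost at most $(m+1)B_\ell$ in total. □

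### 6.2 Hard Classifiers with Small Circuits

A sampler that meets few marked points cannot tell limited independence from full independence.

**Lemma 4.** *Suppose that a deterministic procedure adaptively reads at most $n$ random bits, each equal to 1 with probability $p$. Replacing independent bits by $t$-wise independent bits changes its acceptance probability by at most $(2enp/t)^t$.*

*Proof.* By padding, assume that it reads exactly $n$ distinct bits. The claim is immediate if $n<t$. Otherwise, a run with $a<t$ ones is the event that $a$ specified bits are 1 and $n-a$ others are 0. By the Bonferroni inequalities, its probability under either distribution lies between the partial sums of

$$\sum_{i\ge0}(-1)^i\binom{n-a}ip^{a+i}$$

ending at $i=t-a-1$ and at $i=t-a$. The two probabilities thus differ by at most $\binom{n-a}{t-a}p^t$, and there are $\binom na$ such runs. Under independence, the runs with at least $t$ ones have total probability at most $\binom ntp^t$.

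The total variation distance is the sum of the differences over runs that are more likely under independence. It is therefore at most

$$\sum_{a=0}^t\binom na\binom{n-a}{t-a}p^t=2^t\binom ntp^t\le(2enp/t)^t.\qquad\square$$

We encode points with $r=m\lceil\log_2q\rceil$ bits, and represent two-class classifiers by Boolean circuits of fan-in two.

**Proposition 7.** *There is a family of circuits of size $O(\ell r^2)$, each with a free $d$-set, on which certifying a $k$-set with probability $1/2$ requires at least $B_\ell/(16(k+1)(m+3))$ queries in the worst case.*

*Proof.* Put $L=m+3$. It suffices to show that the number $n$ of queries is at least each of the $k+1$ terms of $B_\ell$, divided by $16L$. The family is the union of those used below. Throughout, $P$ is a uniformly random $d$-set.

First give class $c'$ exactly to the points outside $C(P)$ at distance at least $k$. Compare the run with one in which all points at distance at least $k$ receive $c'$. That run fails and does not depend on $P$, and the two differ with probability at most $n\pi_k$. Hence $n\ge1/(2\pi_k)$. This handles the first term of $B_\ell$, and also all terms with $N_j\le L$.

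Now suppose that $N_j>L$, and put $u=\min\{\ell,1/\pi_j\}$. Choose a power of two $p\le1$ with $L/N_j\le p<2L/N_j$. Mark each point at distance $j$ with probability $p$, independently of $P$. Give class $c'$ exactly to the marked points outside $C(P)$ and to the points at distance $m$.

Assume that $n\le N_ju/(16L)$, so that $np\le u/8$. With independent marks, compare the run with one in which marked points in $C(P)$ also receive $c'$, as in Lemma 1. The runs differ with probability at most $np\pi_j\le1/8$. The latter run succeeds only if some $k$-set $K$ has no marked point in $C(K)$. This has probability at most $2^me^{-pN_j}\le e^{-3}$.

With $2\ell$-wise independent marks, apply Lemma 4 for each fixed $P$ and each setting of the sampler's random choices. The success probability is at most

$$1/8+e^{-3}+(e/8)^2<1/2.$$

To obtain such marks, choose a uniformly random polynomial of degree less than $2\ell$ over $\mathrm{GF}(2^r)$. Its values at any $2\ell$ or fewer distinct points are independent and uniform. Mark a point at distance $j$ if the first $\log_2(1/p)\le r$ bits of its value are zero. By Horner's rule, the resulting classifier has a circuit of size $O(\ell r^2)$. □

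There are $2^{O(\sigma\log\sigma)}$ circuits of size at most $\sigma\ge r$, and $B_\ell\le B_{\ell'}\le(\ell'/\ell)B_\ell$ for $\ell'\ge\ell$. Propositions 6 and 7 therefore give:

**Theorem 3.** *There is an absolute constant $\alpha$ such that, for every integer $\sigma\ge\alpha r^2$, the following holds. Over circuits of size at most $\sigma$ with a free $d$-set, the query complexity of certifying a $k$-set is $B_\sigma$, up to a factor polynomial in $r$ and $\log\sigma$.*

**Example 3.** *In the setting of Table 1, let $\sigma=\lceil2^{\beta k}\rceil$ with $\beta>0$ fixed, and let $H$ be the binary entropy. The complexity is $2^{(E+o(1))k}$, where $E=\max_{0\le x\le1}(H(x)+\min\{\beta,x\})$. Thus $E=1+\beta$ for $\beta\le1/2$, $E=\beta+H(\beta)$ for $1/2\le\beta\le2/3$, and $E=\log_23$ for $\beta\ge2/3$.*

## 7 Explanations with Imperfect Precision

The *precision* of $K$ is the fraction of $C(K)\cup\{\mathbf v\}$ with class $c$. In the range below, accepting constant precision lowers the base of the exponential, but the cost remains exponential in $k$.

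**Theorem 4.** *Fix $q\ge2$ and $\rho,\theta\in(0,1)$. Let $k\to\infty$ with $k=o(m)$ and $d/m\to\rho$. Over classifiers with a free $d$-set, the number of queries necessary and sufficient to output a $k$-set of precision at least $\theta$, with probability at least $1/2$, is*

$$(1/\rho)^{(1-1/q+o(1))k}.$$

*Proof.* Put $\gamma=1-1/q$. For a $k$-set $K$, the distance of a uniform point of $C(K)\cup\{\mathbf v\}$ is binomial. By Chebyshev's inequality, it is within $k^{2/3}$ of $\gamma k$ with probability $1-o(1)$. By (1), $\pi_j=\rho^{(\gamma+o(1))k}$ whenever $j=(\gamma+o(1))k$.

(*Lower bound*) Let $j=\lfloor\gamma k-k^{2/3}\rfloor$, and choose a $d$-set $P$ uniformly. Give class $c'$ exactly to the points outside $C(P)$ at distance at least $j$. Except with probability $n\pi_j$, a run with $n$ queries equals the run in which all points at distance at least $j$ receive $c'$. The output of the latter is independent of $P$, so its expected precision is at most $\pi_j+o(1)=o(1)$. By Markov's inequality, the success probability is at most $n\pi_j+o(1)$. Hence $n=\Omega(1/\pi_j)$.

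(*Upper bound*) If $m>k^2$, retain $k^2$ random features and fix the others to their values in $\mathbf v$. By Chebyshev's inequality, with probability $1-o(1)$ at least $k^2d/m-k^{3/2}$ members of the free set are retained. After adjusting $m$ and $d$, we may thus assume that $m\le k^2$.

Put $\varepsilon=1-\theta$ and $j=\lceil\gamma k+k^{2/3}\rceil$. Maintain $\mathcal V$ and $\mu$ as in Proposition 2, and call $\mathbf x$ *light* if $\mu[\mathbf x]<\varepsilon\pi_j/4$. For the random $K$ of Lemma 2, the expected number of light points of $C(K)$ at distance $i\le j$ is at most $\varepsilon\pi_jN_i/(4\pi_i)\le\varepsilon N_i/4$. Only $o(q^k)$ points of $C(K)$ have distance above $j$. So, for large $k$, some $k$-set $K$ has at most $\varepsilon q^k/2$ light points in $C(K)$.

In each round, choose such a $K$ and query $t$ independent uniform points of $C(K)\cup\{\mathbf v\}$. If one of them is not light and has a class other than $c$, use it to reduce $\mathcal V$ and start a new round. Otherwise output $K$.

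By (3), at most $A=1+4m/(\varepsilon\pi_j)$ rounds are needed. If $K$ has precision below $\theta$, more than a fraction $\varepsilon/2$ of its points would cause rejection, so the round outputs it with probability at most $e^{-\varepsilon t/2}$. Taking $t=\lceil(2/\varepsilon)\ln(4A)\rceil$ makes the total failure probability at most $1/4+o(1)$. The number of queries is at most $At=(1/\rho)^{(\gamma+o(1))k}$. □

## 8 Conclusions

We have determined, up to polylogarithmic factors, the worst-case cost of shortening consensus-based explanations by querying a model with uniform domains. Sharing queries among overlapping sets can save an exponential factor over testing sets one at a time. Adaptivity offers almost nothing further for arbitrary classifiers, but can offer another exponential saving when the model is known to be small.

Three questions remain open: (i) the exact polylogarithmic factor in Theorem 2; (ii) whether the bounds of the adaptive samplers in Sections 4, 6 and 7, which maintain exponentially large families, can be met with polynomial time per query; and (iii) how the oblivious sampler performs on trained models, which we have not tested.
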